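# THE MINIMAL TIME FUNCTION WITH A BOUNDED NUMBER OF LEGS: A LOGARITHMIC LAW FOR THE RATE OF CONVERGENCE

Claude

*Autonomous unpublished manuscript*

**Abstract:** We estimate the time lost when a target must be reached exactly by a zigzag with at most $m$ legs. We consider finite symmetric families of smooth vector fields that have bounded reachable sets and satisfy Hörmander's condition of step at most $s\ge3$. The optimal exponent $\alpha_s$ for the bound $O(m^{-\alpha})$ satisfies $1/\alpha_s=\kappa\ln s+O(1)$, where $\kappa=0.3733\ldots$ is the root in $(0,1)$ of $\kappa\ln(2e/\kappa)=1$. We compute $\alpha_s$ for $3\le s\le 6$ and for odd $s\le31$. For every $s\ge3$, we find the exact order of the least total backward time in a splitting formula of order $s$ with $m$ factors. The same logarithmic law holds for the difference between word length and its continuous relaxation in finitely generated torsion-free nilpotent groups.

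**Keywords:** Minimal time function, Hörmander's condition, Splitting formulas, Nilpotent groups.

## 1. Introduction and preliminaries

Let $f_1,\dots,f_r$, $r\ge2$, be complete $C^\infty$ vector fields on $\mathbb R^n$, let $U=\{\pm f_1,\dots,\pm f_r\}$, and let $\Omega$ be a nonempty closed set. Writing $e^{tu}$ for the flow of $u$, define the minimal time function with $m$ legs by

$$T_m(x):=\inf\{t_1+\dots+t_m:\ t_i\ge0,\ u_i\in U,\ e^{t_mu_m}\circ\dots\circ e^{t_1u_1}(x)\in\Omega\},$$

and put $T:=\inf_mT_m$. We call $U$ a *system of step at most $s$* if the brackets of length at most $s$ span $\mathbb R^n$ at every point, and the points reachable from a bounded set in bounded time form a bounded set.

For constant fields, $T_m$ is the minimal time function associated with the collection $U_1=\dots=U_m=U$. Such functions were introduced by Nguyen and Qin [11], and their Fréchet singular subdifferentials were computed in [12]. In that case $T_m=T$ for $m\ge n$, by Carathéodory's theorem. For noncommuting fields it can happen that $T_m>T$ for every $m$, and the basic question is the size of the difference.

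The usual approach is to approximate the endpoint and then repair the error by controllability; see [4] [5] [16] for related approximation results. Repairing an error $\delta$ may take time $\delta^{1/s}$. An endpoint error $O(m^{-2})$ therefore gives only $T_m-T=O(m^{-2/s})$.

The question also arises in two other subjects. Sheng [13] and Suzuki [15] proved that real splitting formulas of order at least three need backward steps, and Beauchard, Busnot Laurent and Marbach [1] related such barriers to obstructions to controllability. In a nilpotent group, Stoll [14] compared the word length $|g|$ with its relaxation to real exponents, and showed that the difference is bounded in class two. Breuillard and Le Donne [3] conjectured boundedness in every class $s$. Bodart [2] disproved this by finding a difference of order $|g|^{1/3}$ in class three. The best general upper bounds known to us are $O(|g|^{1-2/(3s)})$, from [3], and $O(|g|^{1-1/s})$, from Gianella [8].

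We show that the true exponent is of order $1/\ln s$. Let $\alpha_s$ be the supremum of the numbers $\alpha$ such that $T_m-T=O(m^{-\alpha})$, uniformly on compact sets, for every system of step at most $s$ and every target. A *chain* is a sequence of integers $3=d_1<\dots<d_p$ with $d_i>2d_{i-1}$ for $i\ge2$. Its *weight* is

$$\frac32+\sum_{i=2}^p\frac{d_i-2d_{i-1}}{d_i-1}.$$

For $s\ge3$, let $\sigma_s$ be the largest weight of a chain with $d_p\le s$. Let $\tau_s$ be the largest weight of such a chain with all terms odd. We prove that

$$\kappa\ln s+0.4\le\tau_s\le\frac1{\alpha_s}\le\sigma_s\le\kappa\ln s+1.2. \tag{1.1}$$

The exact value of $\alpha_s$ remains open when $\tau_s<\sigma_s$. For splitting formulas, the exponent is exactly $1/\tau_s$ for every $s\ge3$ (Theorem 2.1). For word length, we obtain the upper bound $O(|g|^{1-1/(\sigma_s+1)})$ and examples with a difference at least $c|g|^{1-1/\tau_s}$ (Theorem 2.3).

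We now fix notation. Let $\mathfrak g=\mathfrak g_1\oplus\dots\oplus\mathfrak g_S$ be the free nilpotent Lie algebra of step $S$ on $X_1,\dots,X_r$, with a Euclidean norm making the layers orthogonal. We regard $\mathfrak g$ and $G=\exp\mathfrak g$ as subsets of the tensor algebra truncated at degree $S$. Put $\mathfrak g_{\ge d}=\bigoplus_{k\ge d}\mathfrak g_k$ and $G_d=\exp\mathfrak g_{\ge d}$. The dilation $\delta_\lambda$ multiplies $\mathfrak g_k$ by $\lambda^k$ and also acts on $G$.

A *zigzag* $w$ is a finite sequence of legs $(t_i,Y_i)$ with $t_i\ge0$ and $Y_i\in\{\pm X_1,\dots,\pm X_r\}$. Its length is $\ell(w)=\sum t_i$ and its value is $[w]=e^{t_1Y_1}e^{t_2Y_2}\cdots$. Let $\|g\|$ be the infimum of the lengths of zigzags with value $g$, and let $\|g\|_m$ be the infimum over those with at most $m$ legs. The function $\|\cdot\|$ is subadditive, and $\|\delta_\lambda g\|=\lambda\|g\|$ for $\lambda>0$.

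We use the following standard facts.

**(P1)** $\|g\|$ is comparable to $\max_k|(\log g)_k|^{1/k}$, and $\|g\|_{m_0}\le C\|g\|$ for some fixed $m_0$ and $C$ [7].

**(P2)** If $V_1,\dots,V_M\in\mathfrak g_{\ge d}$ and $\sum|V_i|\le A$, then
$$\log(e^{V_1}\cdots e^{V_M})=\sum V_i+R,\qquad R\in\mathfrak g_{\ge2d},\quad |R|\le C\Big(\sum|V_i|\Big)^2,$$
with $C$ independent of $M$. This follows by expansion in the tensor algebra.

**(P3)** Following $w$ from $x$, with $f_j$ in place of $X_j$, leads to the point
$$\sum_{|I|\le S}c_I([w])\,(f_I\,\mathrm{id})(x)+O(\ell(w)^{S+1}).$$
Here $c_I$ is the coefficient of the word $I$, and $f_I$ is the corresponding product of derivations. This Chen–Fliess expansion is uniform for $x$ in a compact set and $\ell(w)\le1$, whatever the number of legs.

**(P4)** For a system of step at most $s$, sufficiently close points $x,y$ of a compact set are joined by a zigzag with a bounded number of legs and length at most $C|x-y|^{1/s}$ [9] [10]. In particular, $T$ is bounded on compact sets.

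**(P5)** The group $\Gamma$ generated by $e^{X_1},\dots,e^{X_r}$ is discrete, $\Gamma\cap G_d$ is cocompact in $G_d$ for every $d$, and $\Gamma$ contains a positive power of $e^{X_1+X_2}$ [6, Chapter 5]. By the Švarc–Milnor lemma, word length on $\Gamma$ is at most $C\|\cdot\|$.

## 2. Rates of convergence of the minimal time function

Throughout this section $s\ge3$. The positive constants $c$ and $C$ may change from line to line. They never depend on $\varepsilon$, on the number of legs, or on the zigzag considered. We begin with the numbers $\sigma_s$ and $\tau_s$.

**Lemma 2.1.** *(a) The sequences $\sigma_d$ and $\tau_d$ are nondecreasing. For $d\ge3$,*
$$\sigma_d(d-1)\ge d,\qquad 2j+(\sigma_d-\sigma_j)(d-1)\ge d\quad(3\le j\le d).$$
*The same inequalities hold for $\tau$ when $d$ is odd.*

*(b) $\kappa\ln s+0.4\le\tau_s\le\sigma_s\le\kappa\ln s+1.2$.*

*(c) $\sigma_s=\tau_s=\frac32$ for $3\le s\le6$, and $\sigma_s=\tau_s=\frac{5(s-3)}{2(s-1)}$ for odd $s$ with $7\le s\le31$.*

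*Proof.* (a) Monotonicity is clear, and the first inequality follows from $\sigma_d\ge3/2$. The second is trivial if $d\le2j$. Otherwise, append $d$ to an optimal chain for $\sigma_j$. This adds at least $(d-2j)/(d-1)$ to its weight. The argument for $\tau$ is the same.

(b) The definition of $\kappa$ gives $1-2x\le\kappa\ln(1/x)$ for all $x>0$, with equality at $x=\kappa/2$. Hence consecutive terms $d<d'$ of a chain satisfy
$$\frac{d'-2d}{d'-1}\le1-2\,\frac{2d-1}{2d'-1}\le\kappa\ln\frac{2d'-1}{2d-1}.$$
Summing, we get $\sigma_s\le\frac32+\kappa\ln\frac{2s}5\le\kappa\ln s+1.2$.

For the lower bound, put $q=2/\kappa>5$ and let $d_{i+1}$ be the least odd integer not smaller than $qd_i$. Each new term adds at least $1-\kappa=\kappa\ln q$ to the weight, and $d_{i+1}+\frac12\le q(d_i+\frac12)$. If $d_p\le s<d_{p+1}$, then $s\le3.5\,q^p$. Thus
$$\tau_s\ge\tfrac32+\kappa\ln(s/3.5)-(1-\kappa)\ge\kappa\ln s+0.4.$$

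(c) For $s\le6$ the only chain is $(3)$. If a chain starts with $3,d,d'$ and $d'\le31$, deleting $d$ raises its weight by at least
$$\frac{d-3}{15}-\frac{d-6}{d-1}=\frac{d^2-19d+93}{15(d-1)}>0.$$
So $(3,s)$ is optimal for $7\le s\le31$. ∎

The lower bounds come from a system in which integration and squaring alternate. Its first level is the obstruction used in [2], and squares of iterated primitives are familiar obstructions in control theory; see [1].

Fix an odd chain $d_1<\dots<d_p\le s$ of weight $\tau_s$. Put $d_0=1$ and $D_i=(d_i-1)/2$, so that $D_i\ge d_{i-1}$. Consider

$$\dot\xi=a,\qquad \dot y_1=b,\qquad \dot y_k=a\,y_{k-1}\ \ (d_{i-1}<k\le D_i),\qquad \dot y_{d_i}=a\,y_{D_i}^2, \tag{2.1}$$

where $1\le i\le p$ and the controls $a,b$ are piecewise constant with values $\pm1$. Only the coordinates $y_k$ appearing in (2.1) are used. Let $\mu$ be Lebesgue measure restricted to $\{a=-1\}$, so that $a\,dt=dt-2\,d\mu$. For a compact time interval $I$, write $\Delta_I$ for the increment over $I$ and put
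$$\rho_i(I)=\max_{t\in I}\max_{k\le D_i}|y_k(t)|^{1/k}.$$

**Lemma 2.2.** *If $\rho_i(I)\le|I|$, then $\rho_i(I)\le C\big(\mu(I)+(\Delta_Iy_{d_i})_+^{1/d_i}\big)$.*

*Proof.* Let $\rho=\rho_i(I)>0$. Choose an interval $I'\subset I$ of length $\rho$ containing a time at which the maximum is attained. We claim that, for some $c>0$,
$$\mu(I')\le c\rho\quad\Longrightarrow\quad\int_{I'}y_{D_i}^2\,dt\ge c\rho^{d_i}.$$

Dividing time by $\rho$ and $y_k$ by $\rho^k$, we may assume $\rho=1$ and $I'=[0,1]$. The functions $y_k$, $k\le D_i$, are then bounded by $1$ and $1$-Lipschitz, and one of them attains modulus $1$. If the claim fails, there is a sequence of such solutions with $a\to1$ in $L^1$ and $y_{D_i}\to0$ in $L^2$. A subsequence converges uniformly. The limit satisfies the equations for $y_k$, $1<k\le D_i$, with $a=1$, and has $y_{D_i}\equiv0$. Going down these equations, all $y_k$ with $k\le D_i$ vanish. This contradiction proves the claim.

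Now either $\mu(I)>c\rho/4$, or
$$\Delta_Iy_{d_i}=\int_Iy_{D_i}^2\,dt-2\int_Iy_{D_i}^2\,d\mu\ge c\rho^{d_i}-2\mu(I)\rho^{d_i-1}\ge\tfrac c2\rho^{d_i}.$$
Both cases give the assertion. ∎

The first theorem gives the exact rate at one endpoint.

**Theorem 2.1.** *Let $r=2$, $S=s$, $X=\frac12(X_1+X_2)$ and $g_*=e^X$. Then $\|g_*\|=1$ and, for all large $m$,*
$$c\,m^{-1/\tau_s}\le\|g_*\|_m-1\le C\,m^{-1/\tau_s}.$$

A real splitting formula of order $s$ for $e^{h(A+B)}$ is a zigzag with value $\delta_2g_*$. So $\|g_*\|_m-1$ is the infimum of the total backward time over such formulas with at most $m$ exponential factors.

*Proof.* **Lower bound.** Write (2.1) as $aP+b\,\partial_{y_1}$, and let $f_1=P+\partial_{y_1}$ and $f_2=P-\partial_{y_1}$. Give $\xi$ degree $1$ and $y_k$ degree $k$. Both fields lower the degree of polynomials by one, so the expansion (P3) has no remainder. A zigzag $w$ with value $g_*$ therefore steers the origin to $e^P(0)$, the point with $\xi=1$ and all $y_k=0$. In particular, $\ell(w)=1+2\mu([0,\ell(w)])$.

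Suppose that $w$ has at most $m$ legs and $\ell(w)\le1+2\varepsilon$, where $\varepsilon$ is sufficiently small. It suffices to prove $m\ge c\,\varepsilon^{-\tau_s}$. We construct intervals $I_p\supset\dots\supset I_1$ such that, with $L=|I_i|$,

$$\mu(I_i)\le C\varepsilon L,\qquad \rho_i(I_i)\le L,\qquad \Delta_{I_i}y_{d_i}\le C(\varepsilon L)^{d_i}, \tag{2.2}$$

and the interior of $I_i$ contains at most $CmL$ switching times. The interval $I_p=[0,\ell(w)]$ qualifies, because $|y_k(t)|\le t^k$. By Lemma 2.2, conditions (2.2) imply

$$\rho_i(I_i)\le C\varepsilon L,\qquad \int_{I_i}y_{D_i}^2\,dt=\Delta_{I_i}y_{d_i}+2\int_{I_i}y_{D_i}^2\,d\mu\le C(\varepsilon L)^{d_i}. \tag{2.3}$$

Suppose $I_i$ is given and $i\ge2$. Put $d=d_{i-1}$, $D=D_i$ and $\theta_i=(d_i-2d)/(d_i-1)\in(0,1)$. Divide $I_i$ into $\lceil\varepsilon^{-\theta_i}\rceil$ intervals of equal length $h$. On one of them, say $J$, the $\mu$-measure, the number of interior switchings and the integral of $y_D^2$ are each at most four times their average. Since $d_i-2D\theta_i=2d$, the interval $J$ has at most $Cmh$ interior switchings and

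$$\mu(J)\le C\varepsilon h,\qquad \frac1h\int_Jy_D^2\,dt\le C\varepsilon^{d_i}L^{2D}\le C\varepsilon^{2d}h^{2D}. \tag{2.4}$$

Put $\lambda=h/(16d)$. As $\theta_i<1$ and $\varepsilon$ is small, $\rho_i(I_i)\le\lambda$ and $2\mu(J)\le\lambda$.

We first show that $y_d$ is almost increasing:

$$y_d(t')\ge y_d(t)-C(\varepsilon h)^d\qquad(t,t'\in J,\ t'-t\ge\lambda). \tag{2.5}$$

Indeed, Lemma 2.2 applies to $[t,t']$ with index $i-1$. If the increment is negative, it gives $\rho_{i-1}([t,t'])\le C\varepsilon h$. The increment is then at least $-\mu(J)(C\varepsilon h)^{d-1}$.

Next, let $[t_0-4\lambda,t_0+4\lambda]\subset J$. Fix a smooth $\psi\ge0$ with support in $(1,2)$ and integral $1$, and put $\varphi(z)=\psi((z-\xi(t_0))/\lambda)$. On $[t_0,t_0+4\lambda]$ we have
$$t-t_0-\lambda\le\xi(t)-\xi(t_0)\le t-t_0.$$
Thus $\varphi(\xi(t))=0$ for $t_0\le t\le t_0+\lambda$, and $\varphi$ vanishes near the values of $\xi$ at both ends. Integrating over this interval,
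$$\int\varphi(\xi)\,dt\ge\int\varphi(\xi)\,a\,dt=\lambda.$$
Integrating by parts $D-d$ times and using (2.4) with the Cauchy–Schwarz inequality, we also get
$$\Big|\int\varphi(\xi)\,y_d\,a\,dt\Big|=\Big|\int\varphi^{(D-d)}(\xi)\,y_D\,a\,dt\Big|\le Ch(\varepsilon h)^d.$$
Replacing $a\,dt$ by $dt$ on the left costs at most $C\varepsilon h\max_{[t_0,t_0+4\lambda]}|y_d|$. Together with (2.5), this bounds $y_d(t_0)$ from above. The mirror argument on $[t_0-4\lambda,t_0]$ bounds it from below. We obtain
$$|y_d(t_0)|\le C(\varepsilon h)^d+C\varepsilon\max_{|t-t_0|\le4\lambda}|y_d(t)|.$$

On $J$ we have $|y_d|\le\rho_i(I_i)^d\le h^d$. Apply the last inequality $d$ times, each time removing $4\lambda$ from both ends of the interval. This gives $|y_d|\le C(\varepsilon h)^d$ on the middle half of $J$. That half satisfies all the requirements for $I_{i-1}$, and $|I_{i-1}|\le\varepsilon^{\theta_i}|I_i|$.

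Finally, let $L=|I_1|\le C\varepsilon^{\tau_s-3/2}$. The switchings divide $I_1$ into $k\le1+CmL$ intervals, of lengths $l_j$, on which $y_1$ has slope $\pm1$. By (2.3),
$$\frac{L^3}{12k^2}\le\sum_j\frac{l_j^3}{12}\le\int_{I_1}y_1^2\,dt\le C(\varepsilon L)^3.$$
Hence $1+CmL\ge c\,\varepsilon^{-3/2}$, and so $m\ge c\,\varepsilon^{-\tau_s}$.

**Upper bound.** Put $\tau_1=0$ and $e_1(k)=0$. For odd $d\ge3$, put
$$e_d(k)=\min\{2d,\ e_{d-2}(k)+(\tau_d-\tau_{d-2})(k-1)\}.$$
Thus $e_d(k)$ is the minimum of $\tau_d(k-1)$ and of the numbers $2j+(\tau_d-\tau_j)(k-1)$ with $j$ odd and $3\le j\le d$. By Lemma 2.1(a), $e_d(k)\ge d$ for $k\ge d\ge3$.

Let $0<\varepsilon\le1$. For each odd $d\le s$ we construct a zigzag $w_d$ with at most $C\varepsilon^{-\tau_d}$ legs and length at most $1+C\varepsilon$, such that
$$\log[w_d]=X+\sum_{k>d,\ k\text{ odd}}E_k,\qquad E_k\in\mathfrak g_k,\quad|E_k|\le C\varepsilon^{e_d(k)}.$$
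Reversing the order of the legs changes the sign of the even components of the logarithm. Palindromes therefore have only odd components, as is well known for symmetric splittings [15]. We take for $w_1$ the palindrome $e^{X_1/4}e^{X_2/2}e^{X_1/4}$.

Given $w_{d-2}$, let $M=s\lceil\varepsilon^{-(\tau_d-\tau_{d-2})}\rceil$. Concatenate $M$ copies of $w_{d-2}$, each scaled by $1/M$. The result passes through the points $e^{l(X+F)/s}$, $0\le l\le s$, where $F_k=M^{1-k}E_k$. In particular, $|F_k|\le C\varepsilon^{e_d(k)}\le C\varepsilon^d$.

Choose numbers $\beta_0,\dots,\beta_s$ such that $\sum_l\beta_lQ(l/s)=\int_0^1Q$ for all polynomials $Q$ of degree at most $s$. At the $l$-th point, insert a zigzag with value $e^{-\beta_lF_d}$. By (P1), this adds a bounded number of legs and length $O(\varepsilon)$. We have
$$\sum_l\beta_l\,e^{(l/s)\operatorname{ad}X}F_d=\int_0^1e^{t\operatorname{ad}X}F_d\,dt,$$
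and the right side is the right-trivialized differential of $\exp$ at $X$, applied to $F_d$. So the logarithm of the new value is $Y+R$, where $Y=X+F-F_d$ and $R$ consists of brackets containing at least two factors from $\{F,F_d\}$. Thus $R\in\mathfrak g_{\ge2d}$ and $|R|\le C\varepsilon^{2d}$.

Concatenate this zigzag with its reversal. As $Y$ has only odd components, the resulting palindrome has logarithm $2Y+R'$, with $R'\in\mathfrak g_{\ge2d}$ and $|R'|\le C\varepsilon^{2d}$. Scaling by $1/2$ gives $w_d$.

For the largest odd $d\le s$ we have $[w_d]=g_*$ and $\tau_d=\tau_s$. This proves the upper bound, and also $\|g_*\|=1$. ∎

**Remark 2.1.** The first obstruction is a Fréchet singular subgradient in the sense of [12]. View the endpoint coordinates $\xi$ and $y_3$ as functions on $G$. Lemma 2.2 gives $-y_3(g)\le C(\|g\|-\xi(g))^3$. Hence $(-dy_3(g_*),0)$ is a Fréchet normal to the epigraph of $\|\cdot\|$ at $(g_*,1)$.

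We turn to arbitrary endpoints, for which no regularity of optimal paths is available. Two preparatory results are needed. The first goes back to Stoll [14].

**Lemma 2.3.** *For every zigzag $w$ there is a zigzag $w'$ of the same length, with at most $4r^2$ legs, such that $[w'][w]^{-1}\in G_3$.*

*Proof.* Modulo $G_3$, the value of $w$ is determined by the total duration $m_Y$ of each of the $2r$ letters $Y$ and by the numbers
$$p_{YZ}=\sum_{i<j,\ Y_i=Y,\ Y_j=Z}t_it_j\qquad(Y\ne Z).$$
Fix $Y$ and vary only the durations of its legs. Then $m_Y$ and the $p_{YZ}$ are $2r$ linear forms, and $p_{ZY}=m_Ym_Z-p_{YZ}$. By Carathéodory's theorem for cones, their values can be kept with at most $2r$ nonzero durations. Do this for each letter in turn. ∎

The second result corrects each layer of $\mathfrak g$ on its own time scale. The corrections are placed so that they also cancel, to first order, the effect of that layer on all higher layers.

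**Proposition 2.1.** *Let $S\ge s$, $A\ge1$, $0<\varepsilon\le1$ and $L=\varepsilon^{-\sigma_s}$. Let $H=G$ or $H=\delta_\varepsilon\Gamma$. Suppose that $1\le N\le L$ and that $g_i,v_i\in H$ satisfy*
$$\|g_i\|,\|v_i\|\le A,\qquad v_ig_i^{-1}\in G_3\qquad(1\le i\le N).$$
*Then there are $z_0,\dots,z_N\in H$ with $\sum\|z_i\|\le C\varepsilon L$ such that*

$$E:=\delta_{1/L}\log\big(z_0v_1z_1\cdots v_Nz_N\,(g_1\cdots g_N)^{-1}\big) \tag{2.6}$$

*belongs to $\mathfrak g_{\ge s+1}$ and satisfies $|E|\le C\varepsilon^s$. The constant $C$ depends only on $r$, $S$ and $A$.*

*Proof.* Put $\sigma_2=0$, $L_d=\varepsilon^{-\sigma_d}$, $\eta_2(k)=0$ and
$$\eta_d(k)=\min\{2d,\ \eta_{d-1}(k)+(\sigma_d-\sigma_{d-1})(k-1)\}.$$
As in the previous proof, Lemma 2.1(a) gives $\eta_d(k)\ge d$ for $k\ge d\ge3$.

We prove the following statement by induction on $d=2,\dots,s$. For $N\le L_d$, put $p_i=\delta_{1/L_d}(g_1\cdots g_i)$, with $p_0=1$, and
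$$K_k=\operatorname{conv}\{\operatorname{Ad}_{p_i}V:\ 0\le i\le N,\ V\in\mathfrak g_k,\ |V|\le1\}.$$
Then there are $z_i\in H$ with $\sum\|z_i\|\le C\varepsilon L_d$ for which the error (2.6), with $L_d$ in place of $L$, satisfies

$$E\in C\sum_{k>d}\varepsilon^{\eta_d(k)}K_k. \tag{2.7}$$

Each $K_k$ lies in $\mathfrak g_{\ge k}$ and contains the unit ball of $\mathfrak g_k$. It is uniformly bounded, since $\|p_i\|\le A$. So the case $d=s$ proves the proposition. For $d=2$ we have $N=1$, and $z_0=z_1=1$ works.

Let $d\ge3$, and first take $H=G$. Among the vectors generating $K_d$, choose a basis $b_l=\operatorname{Ad}_{p_{i_l}}V_l$ of their span with maximal volume. By Cramer's rule, every element of $K_d$ has coordinates in $[-1,1]$ in this basis.

Put $\theta=L_{d-1}/L_d$. Choose cuts $0=n_0<\dots<n_M=N$ that include all the $i_l$, with $n_j-n_{j-1}\le L_{d-1}$ and $M\le C/\theta$. Apply the induction hypothesis to each block, and let $E_j$ be the error of the $j$-th block. The corrections have total cost at most $CM\varepsilon L_{d-1}\le C\varepsilon L_d$. After dilation by $1/L_d$, the product of the corrected blocks is
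$$e^{F_1}\cdots e^{F_M}p_N,\qquad F_j=\operatorname{Ad}_{p_{n_{j-1}}}\delta_\theta E_j.$$
For $V\in\mathfrak g_k$ we have $\delta_\theta\operatorname{Ad}_qV=\theta^k\operatorname{Ad}_{\delta_\theta q}V$. Hence $F_j\in C\sum_{k\ge d}\theta^k\varepsilon^{\eta_{d-1}(k)}K_k$. Summing over $j$ gives
$$\sum_jF_j=\sum_{k\ge d}W_k,\qquad W_k\in C\varepsilon^{\eta_d(k)}K_k,\qquad\sum_j|F_j|\le C\varepsilon^d.$$

Write $W_d=\sum_la_lb_l$, where $|a_l|\le C\varepsilon^d$. At the cut $i_l$, insert the element $\delta_{L_d}e^{-a_lV_l}$. By (P1), its cost is at most $C\varepsilon L_d$. In the product above, this inserts the factor $e^{-a_lb_l}$ among the $e^{F_j}$. By (P2), the new error is
$$E=\sum_{k>d}W_k+R,\qquad R\in\mathfrak g_{\ge2d},\quad|R|\le C\varepsilon^{2d}.$$
This gives (2.7), because $\eta_d(k)\le2d$. Adjacent corrections are multiplied together to form the $z_i$.

Now let $H=\delta_\varepsilon\Gamma$. By (P5), we can move each inserted element into $H\cap G_d$ by multiplying it by $\delta_\varepsilon q$, with $q$ in a fixed compact subset of $G_d$. The extra cost is $O(\varepsilon)$. The error changes by an element of $\mathfrak g_{\ge d}$ of size $O((\varepsilon/L_d)^d)$, which is $O(\varepsilon^{2d})$ since $L_d\ge1/\varepsilon$.

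It remains to remove the component of degree $d$ created by this rounding. The element $\delta_{L_d/\varepsilon}e^E$ lies in $\Gamma\cap G_d$, and its component of degree $d$ is bounded. As $\Gamma\cap G_{d+1}$ is cocompact in $G_{d+1}$, some uniformly bounded $\gamma\in\Gamma\cap G_d$ has the same component. Multiply $z_0$ on the left by $\delta_\varepsilon\gamma^{-1}$. This costs $O(\varepsilon)$, removes the component of degree $d$, and changes the other components by $O(\varepsilon^{2d})$. Thus (2.7) holds again. ∎

**Theorem 2.2.** *(a) In the free nilpotent group of step $s$, for all large $m$ and all $g\in G$,*
$$\|g\|_m\le(1+Cm^{-1/\sigma_s})\,\|g\|.$$

*(b) For every system of step at most $s$, every nonempty closed target and every $\alpha<1/\sigma_s$, we have $T_m-T=O(m^{-\alpha})$ uniformly on compact sets.*

*(c) The inequalities (1.1) hold. Moreover, $\alpha_s=\frac23$ for $3\le s\le6$, and $\alpha_s=\frac{2(s-1)}{5(s-3)}$ for odd $s$ with $7\le s\le31$.*

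*Proof.* Let $S\ge s$, $N\ge1$ and $\varepsilon=N^{-1/\sigma_s}$. Take a zigzag $w$ with $\ell(w)\le1$, scale it by $N$, and cut it into $N$ pieces of equal length. Let $g_i$ be their values, and let $v_i$ be the values of their replacements from Lemma 2.3. Apply Proposition 2.1 with $H=G$, realize each $z_i$ by (P1), and scale back. We obtain a zigzag $w'$ with at most $CN$ legs and

$$\ell(w')\le\ell(w)+C\varepsilon,\qquad|\log([w'][w]^{-1})|\le C\varepsilon^s. \tag{2.8}$$

If $S=s$, then $[w']=[w]$. This proves (a) by homogeneity.

For (b), let $x$ range over a compact set and let $N$ be large. Take a zigzag from $x$ to some $y\in\Omega$ of length at most $T(x)+\varepsilon\le C_0$. Cut it into $M=\lceil\varepsilon^{-s/S}\rceil$ pieces of length at most $\lambda=C_0/M$. Replace each piece using (2.8), scaled by $\lambda$. The total length grows by $O(\varepsilon)$, and all trajectories involved stay in a fixed ball.

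The tensor coefficients of a piece and of its replacement differ by $O(\lambda\varepsilon^s)$. By (P3), their endpoints from a common initial point differ by
$$O(\lambda\varepsilon^s+\lambda^{S+1})=O(\lambda\varepsilon^s).$$
By Gronwall's inequality, the new trajectory ends within $C\varepsilon^s$ of $y$. By (P4), it can be continued to $y$ with a bounded number of legs in time $O(\varepsilon)$. It then has at most $CNM\le C\varepsilon^{-\sigma_s-s/S}$ legs. Since $T_m$ is nonincreasing in $m$,
$$T_m-T=O\big(m^{-1/(\sigma_s+s/S)}\big).$$
As $S$ is arbitrary, (b) follows.

For (c), part (b) gives $\alpha_s\ge1/\sigma_s$. Identify the group of Theorem 2.1 with $\mathbb R^n$. The left-invariant fields $\pm X_1,\pm X_2$ form a system of step at most $s$. For the target $\{g_*\}$, the value of $T_m$ at the identity is $\|g_*\|_m$. Hence $\alpha_s\le1/\tau_s$. The remaining assertions follow from Lemma 2.1. ∎

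Finally, we require integer durations. Let $\Lambda$ be a torsion-free nilpotent group of class at most $s$, generated by $a_1,\dots,a_r$, and let $|g|$ denote word length. Its relaxation [14] is
$$|g|_{\mathbb R}=\inf\Big\{\sum|t_i|:\ g=a_{j_1}^{t_1}\cdots a_{j_m}^{t_m},\ m\ge1,\ t_i\in\mathbb R\Big\},$$
where the products are taken in the real Malcev completion $\Lambda_{\mathbb R}$. Stoll's theorem [14] states that $|g|-|g|_{\mathbb R}$ is bounded when the class is at most two.

**Theorem 2.3.** *There is a constant $C$, depending on $\Lambda$ and its generators, such that*
$$0\le|g|-|g|_{\mathbb R}\le C|g|^{1-1/(\sigma_s+1)}\qquad(g\in\Lambda).$$
*In the free nilpotent group of rank two and class $s$, with its free generators, there are arbitrarily long elements with*
$$|g|-|g|_{\mathbb R}\ge c|g|^{1-1/\tau_s}.$$

*Proof.* Clearly $|g|_{\mathbb R}\le|g|$. Let $S=s$, and let $\pi:G\to\Lambda_{\mathbb R}$ be the Lie group homomorphism with $\pi(e^{X_j})=a_j$. Choose a zigzag $w$ with $\pi([w])=g$ and length $R\le|g|_{\mathbb R}+1$. We may assume $R\ge1$, by appending a leg and its inverse if necessary. Put $\varepsilon=R^{-1/(\sigma_s+1)}$ and $L=\varepsilon^{-\sigma_s}=\varepsilon R$.

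Cut $w$ into $N=\lfloor L\rfloor$ pieces of length $h=R/N\le2/\varepsilon$. Using (P5), replace the end of each piece by a point of $\Gamma$ at bounded distance. The successive increments $g_i\in\Gamma$ satisfy $\|g_i\|\le h+C$. Stoll's theorem in $G/G_3$ gives $v_i\in\Gamma$ of word length at most $h+C$ with $v_ig_i^{-1}\in G_3$.

Apply Proposition 2.1 to $\delta_\varepsilon g_i$ and $\delta_\varepsilon v_i$, with $H=\delta_\varepsilon\Gamma$. After scaling back, we obtain $z_i\in\Gamma$ with
$$z_0v_1z_1\cdots v_Nz_N=g_1\cdots g_N,\qquad\sum\|z_i\|\le CL.$$
By (P5), this element has word length at most $R+CL$. Its image under $\pi$ differs from $g$ by an element of $\Lambda$ lying in a fixed compact set, and there are only finitely many such elements. Thus $|g|\le R+CL$, which proves the upper bound.

For the lower bound, take $r=2$ and $\Lambda=\Gamma$. By (P5), $g=\delta_kg_*$ belongs to $\Gamma$ for arbitrarily large integers $k$. We have $|g|_{\mathbb R}=k$ and $k\le|g|\le Ck$. A shortest word for $g$ is a zigzag with at most $Ck$ legs. Theorem 2.1 then gives $|g|\ge k(1+c\,k^{-1/\tau_s})$. ∎
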